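# One Bound Fits All Counts: A Short Proof of the Convergence Rate of the OFA Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sample-fits-all (OFA) estimator of Li and Yu approximates every probabilistic value from a single collection of sampled subsets. Its convergence analysis is delicate because the estimator divides by random counts, which may be zero. The existing proof shows that these counts concentrate, separates typical from atypical samples, controls the perturbed reciprocals, and balances two failure probabilities. We show that none of these steps is needed. A single conditional inequality holds for every realization of the counts, and the binomial theorem evaluates its expectation. This proves the main theorem of Li and Yu for the same algorithm and with the same constants. It also gives a stronger bound that is valid at every accuracy. As a by-product, we remove the factor $\log n$ from the leading term. Finally, we derive their second theorem, on datamodels, directly from the normal equations.

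## 1 Introduction

Probabilistic values (Weber, 1988) are a standard way to divide credit among the features of an input (Lundberg and Lee, 2017) or the points of a training set (Ghorbani and Zou, 2019). Their definition involves exponentially many utilities, so in practice they are estimated by sampling.

For the Shapley value, Kolpaczki et al. (2024) group the sampled subsets by their size and by whether they contain a given player, and then average within each group. The OFA estimator of Li and Yu (2024) uses such averages to approximate all probabilistic values at once. Their main theorem bounds the number of samples by an explicit quantity $D(\mathbf m,\mathbf q)$, and all their convergence rates follow from it.

Two later works analyze related questions. Li, Yu and Low (2026) use a vector concentration inequality to obtain a bound without $\log n$ for an unbiased relative of OFA, which has no random denominators. Liu et al. (2026) linearize OFA itself and bound the remainder in mean square. To our knowledge, the original argument remains the only proof of the exponential tail bound for OFA.

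We give a shorter proof, using only Hoeffding's inequality and the binomial theorem. Our results are as follows:

- We prove a tail bound for OFA at every accuracy $\epsilon>0$ (Theorem 1). It contains the main theorem of Li and Yu (Corollary 1) and halves its leading constant.
- With a few more lines, the same conditional inequality removes $\log n$ from the term that depends on $\epsilon$ (Proposition 1).
- We prove the connection between probabilistic values and datamodels without any auxiliary optimization problem (Theorem 2).

## 2 Preliminaries

Let $n\ge4$ and $[n]=\{1,\dots,n\}$. We write $s=|S|$ and $r=|R|$, and abbreviate $S\cup\{i\}$ to $S\cup i$. Fix $\mathbf p\in\mathbb R^n_{\ge0}$ such that the numbers $m_s=\binom{n-1}{s-1}p_s$ sum to one. The probabilistic value of a utility function $U:2^{[n]}\to\mathbb R$ is

$$
\phi_i=\phi_i(U)=\sum_{S\subseteq[n]\setminus i}p_{s+1}\,[U(S\cup i)-U(S)]=\sum_{s=1}^n m_s\,(\phi^+_{i,s}-\phi^-_{i,s-1}).
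$$

Here $\phi^+_{i,s}$ is the mean of $U$ over the subsets of size $s$ that contain $i$, and $\phi^-_{i,s}$ is its mean over those that do not.

**Algorithm 1 (OFA; Li and Yu, 2024).** The inputs are $U$, a positive probability vector $\mathbf q\in\mathbb R^{n-3}$, and a number of samples $T$.

1. Evaluate $U$ on the $2n+2$ subsets of sizes $0,1,n-1,n$. For these sizes, set $\hat\phi^\pm_{i,s}=\phi^\pm_{i,s}$.
2. Draw $S_1,\dots,S_T$ independently. Each draw picks a size $s\in\{2,\dots,n-2\}$ with probability $q_{s-1}$, and then a uniform subset of that size.
3. For $2\le s\le n-2$, let $\hat\phi^+_{i,s}$ be the average of $U(S_t)$ over the draws of size $s$ that contain $i$. Let $\hat\phi^-_{i,s}$ be the average over the other draws of size $s$. An empty average is $0$.
4. Return $\hat\phi_i=\sum_{s=1}^n m_s(\hat\phi^+_{i,s}-\hat\phi^-_{i,s-1})$ for each $i\in[n]$.

The analysis involves the two quantities

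$$
D=D(\mathbf m,\mathbf q)=\sum_{s=2}^{n-2}\frac{n}{q_{s-1}}\left(\frac{m_s^2}{s}+\frac{m_{s+1}^2}{n-s}\right),
\qquad
\gamma=\gamma(\mathbf q)=\min_{2\le s\le n-2}\frac{q_{s-1}\min(s,n-s)}{n}.
$$

**Definition 1.** For $\epsilon>0$ and $0<\delta<1$, the estimate $\hat{\boldsymbol\phi}$ is an *$(\epsilon,\delta)$-approximation* if $P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2\ge\epsilon)\le\delta$.

Each player $i$ partitions the possible draws into $2(n-3)$ *cells*, indexed by $j=(s,\pm)$ with $2\le s\le n-2$:

| cell $j$ | subsets in the cell | probability $\tau_j$ | coefficient $c_j$ |
|---|---|---|---|
| $(s,+)$ | size $s$, containing $i$ | $q_{s-1}\,s/n$ | $m_s$ |
| $(s,-)$ | size $s$, not containing $i$ | $q_{s-1}(n-s)/n$ | $-m_{s+1}$ |

For $j=(s,\pm)$, write $\phi_{i,j}=\phi^\pm_{i,s}$ and $\hat\phi_{i,j}=\hat\phi^\pm_{i,s}$. Let $T_{i,j}$ be the number of draws in that cell, so that $T_{i,j}\sim\mathrm{Binomial}(T,\tau_j)$. In this notation,

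$$
\hat\phi_i-\phi_i=\sum_j c_j(\hat\phi_{i,j}-\phi_{i,j}),\qquad D=\sum_j\frac{c_j^2}{\tau_j},\qquad \gamma=\min_j\tau_j. \tag{1}
$$

We use one result from the literature.

**Hoeffding's inequality** (Hoeffding, 1963, Theorem 2). Let $X_1,\dots,X_T$ be independent with mean zero, and let each $X_t$ take values in an interval of length $2b_t$. If $v>0$ and $\sum_t b_t^2\le v$, then $P(|\sum_tX_t|\ge x)\le2\exp(-x^2/(2v))$ for every $x>0$.

## 3 Motivations

**The Cost of Typical Counts.** Suppose that the cell of each draw is known and that no cell is empty. Then the error of player $i$ is a sum of independent terms, with variance proxy $u^2\sum_jc_j^2/T_{i,j}$ when $\|U\|_\infty\le u$. The difficulty is that this proxy is random. Li and Yu (2024, Appendix A) deal with it in four steps:

1. They show that all frequencies $T_{i,j}/T$ are within a tolerance $\omega$ of $\tau_j$ with high probability.
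2. They split the samples according to whether this event occurs.
3. On the event, they bound the perturbation of the reciprocals $T/T_{i,j}$, which requires $\omega\le\gamma/2$.
4. They choose $\omega$ to match the exponents of the two failure probabilities, which restricts $\epsilon$.

**Averaging the Tail Bound.** It is easier to average the conditional tail bound than to control the proxy. That bound is governed by the cell that has received the fewest draws relative to its probability. It is therefore at most a sum over cells of terms $2e^{-zT_{i,j}}$, with $z>0$ depending on the cell. The counts now appear linearly in the exponents, so each term has an explicit expectation. An empty cell contributes $2e^0>1$, so the bound also remains true when the estimator is conditionally biased. The four steps above disappear, together with the parameter $\omega$.

**What Is Borrowed.** We keep two ingredients of Li and Yu: the conditioning on cells, and the union bound over players. Part of their proof rederives Hoeffding's inequality, and we do not count citing it as a simplification. For a single sample mean, averaging Hoeffding's bound over a binomial sample size is a folklore device. Our observation is that the worst cell reduces the whole weighted sum in (1) to this case, while retaining the exact constant $D$.

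## 4 Main Results

**Theorem 1.** *Suppose $\|U\|_\infty\le u$. For any $\epsilon>0$, put $A=2nu^2D/\epsilon^2$. Then Algorithm 1 satisfies*

$$
P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2\ge\epsilon)\le4n^2\exp\left(-\frac{T}{A+1/\gamma}\right).
$$

*In particular, it gives an $(\epsilon,\delta)$-approximation whenever*

$$
T\ge\left(\frac{2nu^2D}{\epsilon^2}+\frac1\gamma\right)\log\frac{4n^2}{\delta}.
$$

**Corollary 1** (Li and Yu, 2024, Theorem 1). *Suppose $\|U\|_\infty\le u$ and $0<\epsilon\le\sqrt{2D\gamma^2u^2}$. Then $\frac{4nu^2D}{\epsilon^2}\log\frac{8n^2}{\delta}$ evaluations of $U$ suffice for Algorithm 1 to give an $(\epsilon,\delta)$-approximation.*

Both statements are proved in Appendix A.

By Theorem 1, this many draws suffice on the wider range $\epsilon\le\sqrt{2nD\gamma u^2}$. For example, the OFA-A sampling vector of Li and Yu is

$$
q_{s-1}=\frac{1}{C\sqrt{s(n-s)}},\qquad C=\sum_{s=2}^{n-2}\frac1{\sqrt{s(n-s)}}\in\left[\tfrac12,4\right].
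$$

It has $\gamma=\Theta(n^{-3/2})$, and $D=C^2$ for the Shapley value. With $u=1$, the admissible range thus grows from $\epsilon=O(n^{-3/2})$ to $\epsilon=O(n^{-1/4})$.

The term $1/\gamma$ cannot simply be deleted from Theorem 1. To see this, keep the same $\mathbf q$, take $n$ even, and let $U(S)=(-1)^s$. Put $m_s=2/n$ for even $s$ and $m_s=0$ for odd $s$. Then $\phi_i=2$ and $D\le4C^2$. At most $T+6$ of the averages defining $\hat\phi_i$ are nonzero, so $|\hat\phi_i|\le2(T+6)/n$. Hence $\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2\ge\sqrt n$ with certainty whenever $T\le n/2-6$, although $A=O(1)$ for $\epsilon=\sqrt n$.

### 4.1 A Leading Term without $\log n$

Li, Yu and Low (2026) attribute the factor $\log n$ to the union bound over players, and they remove it for unbiased estimators. It can also be removed from the leading term for Algorithm 1 itself. This refinement is not needed for Theorem 1 or Corollary 1.

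**Proposition 1.** *Suppose $\|U\|_\infty\le u$. Algorithm 1 gives an $(\epsilon,\delta)$-approximation whenever*

$$
T\ge\max\left\{\frac{4nu^2D}{\epsilon^2}\log\frac8\delta,\ \ \frac{30}{\gamma}\log\frac{16n^2}{\delta}\right\}.
$$

*If $n\ge7$ and $\epsilon\le\sqrt{2D\gamma^2u^2}$, the maximum equals its first entry.*

### 4.2 The Connection between Probabilistic Values and Datamodels

Given weights $\boldsymbol\eta\in\mathbb R^{n+1}_{\ge0}$, a datamodel (Ilyas et al., 2022) is a solution of

$$
\min_{b\in\mathbb R,\ \boldsymbol\theta\in\mathbb R^n}\ \sum_{S\subseteq[n]}\eta_{s+1}\Big(U(S)-b-\sum_{i\in S}\theta_i\Big)^2. \tag{2}
$$

**Theorem 2** (cf. Li and Yu, 2024, Theorem 2). *Suppose $\eta_s=p_{s-1}+p_s$ for $2\le s\le n$. Every minimizer $(b^*,\boldsymbol\theta^*)$ of (2) satisfies*

$$
\theta_i^*-\theta_k^*=\phi_i-\phi_k\quad\text{for all } i,k\in[n].
$$

*The minimizer is unique if and only if $\boldsymbol\eta$ has at least two positive entries.*

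Li and Yu state the identity for a unique minimizer. They prove it by composing projections for a semi inner product and invoking a theorem of Ruiz et al. (1998) on constrained least squares. In Appendix C we subtract two normal equations instead. This also covers the degenerate cases in which uniqueness fails, such as $p_1=1$ with $\eta_1=\eta_{n+1}=0$.

## 5 Conclusion

The convergence rate of OFA can be proved without first showing that the cell counts are typical. Hoeffding's inequality gives a conditional bound for all counts, and its average is a sum of binomial generating functions. The resulting theorem holds at every accuracy and separates two costs: $2nu^2D/\epsilon^2$ for reducing the noise, and $1/\gamma$ for visiting the rarest cell.

## A Proof of Theorem 1

If $uD=0$, then $\hat{\boldsymbol\phi}=\boldsymbol\phi$ by (1), so assume $uD>0$.

Fix a player $i$ and put $M_i=\min_jT_{i,j}/\tau_j$. Let $\mathcal F_i$ record, for each $t$, which cell of player $i$ contains $S_t$. Given $\mathcal F_i$, the counts $T_{i,j}$ are fixed, the draws remain independent, and each draw is uniform on its cell.

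If $M_i>0$, then by (1) the error $\hat\phi_i-\phi_i$ is a sum over the draws, in which a draw $S_t$ in cell $j$ contributes $c_j(U(S_t)-\phi_{i,j})/T_{i,j}$. This term has conditional mean zero and lies in an interval of length $2u|c_j|/T_{i,j}$. The squared half-lengths sum to $u^2\sum_jc_j^2/T_{i,j}\le u^2D/M_i$, because $T_{i,j}\ge M_i\tau_j$. Hoeffding's inequality gives, for every $x>0$,

$$
P\big(|\hat\phi_i-\phi_i|\ge x\mid\mathcal F_i\big)\le2\exp\left(-\frac{M_ix^2}{2u^2D}\right). \tag{3}
$$

This also holds when $M_i=0$, since the right side is then $2$.

For $z>0$, the binomial theorem and the inequality $1-e^{-z}\ge z/(1+z)$ give

$$
\mathbb E\,e^{-zT_{i,j}}=\big(1-\tau_j(1-e^{-z})\big)^T\le\exp\left(-\frac{T\tau_jz}{1+z}\right). \tag{4}
$$

Now take $x=\epsilon/\sqrt n$ in (3), bound the maximum $e^{-M_i/A}=\max_je^{-T_{i,j}/(A\tau_j)}$ by the sum, and apply (4) with $z=1/(A\tau_j)$:

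$$
P\left(|\hat\phi_i-\phi_i|\ge\frac{\epsilon}{\sqrt n}\right)
\le2\,\mathbb E\,e^{-M_i/A}
\le2\sum_j\mathbb E\,e^{-T_{i,j}/(A\tau_j)}
\le2\sum_j\exp\left(-\frac{T}{A+1/\tau_j}\right).
$$

There are fewer than $2n$ cells, and each has $\tau_j\ge\gamma$. If $\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2\ge\epsilon$, then some player has error at least $\epsilon/\sqrt n$. Summing over the $n$ players proves the theorem. $\square$

**Proof of Corollary 1.** The assumption on $\epsilon$ says that $A\ge n/\gamma^2$, so $A\ge1/\gamma$. Therefore

$$
\left(A+\frac1\gamma\right)\log\frac{4n^2}{\delta}\le2A\log\frac{8n^2}{\delta}=\frac{4nu^2D}{\epsilon^2}\log\frac{8n^2}{\delta},
$$

and Theorem 1 applies. $\square$

*Remark.* Like the original proof, this counts the $T$ sampled evaluations. The same budget also covers rounding and the $2n+2$ evaluations of Step 1. Indeed, $\gamma\le1/2$ and $n\ge4$ give $A\ge4n$ and $1/\gamma\le A/8$. The two sides of the inequality above therefore differ by at least $\frac78A\ge2n+3$.

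## B Proof of Proposition 1

Again assume $uD>0$, and keep the notation of Appendix A. We replace the union bound over players by convexity. This is the standard argument behind the triangle inequality for sub-exponential norms (see Vershynin, 2018, Chapter 2).

Let

$$
W_i=\frac{M_i(\hat\phi_i-\phi_i)^2}{2u^2D},\qquad \overline W=\frac1n\sum_{i=1}^nW_i.
$$

Since $\mathcal F_i$ determines $M_i$, inequality (3) gives $P(W_i\ge w)\le2e^{-w}$ for all $w>0$. By convexity of the exponential,

$$
\mathbb E\,e^{3\overline W/4}\le\frac1n\sum_{i=1}^n\mathbb E\,e^{3W_i/4}\le1+\frac34\int_0^\infty e^{3w/4}\cdot2e^{-w}\,dw=7.
$$

If $\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2\ge\epsilon$, then either $\overline W\ge2T/(3A)$, or $T_{i,j}<2T\tau_j/3$ for some pair $(i,j)$. By Markov's inequality, the first event has probability at most $7e^{-T/(2A)}$. For each pair, Markov's inequality and (4) with $z=1/4$ give

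$$
P(T_{i,j}<2T\tau_j/3)\le e^{T\tau_j/6}\,e^{-T\tau_j/5}\le e^{-T\gamma/30}.
$$

Consequently,

$$
P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2\ge\epsilon)\le7e^{-T/(2A)}+2n^2e^{-T\gamma/30}.
$$

For the stated $T$, this is at most $7\delta/8+\delta/8=\delta$.

For the last claim, the $2(n-3)$ cell probabilities sum to one, so $1/\gamma\ge2(n-3)$. The assumption on $\epsilon$ then gives $2A\ge2n/\gamma^2\ge4n(n-3)/\gamma$. For $n\ge7$ we have $2n^2\le2^n\le(8/\delta)^{n/3}$ and $30+10n\le4n(n-3)$. Thus

$$
\frac{30}{\gamma}\log\frac{16n^2}{\delta}\le\frac{30+10n}{\gamma}\log\frac8\delta\le2A\log\frac8\delta.\qquad\square
$$

## C Proof of Theorem 2

Fix $i\ne k$ and any utility function $V$. Split the sum defining $\phi_i(V)$ according to whether $k\in S$, do the same for $\phi_k(V)$ with $i$, and subtract. This gives

$$
\begin{aligned}
\phi_i(V)-\phi_k(V)
&=\sum_{R\subseteq[n]\setminus\{i,k\}}(p_{r+1}+p_{r+2})\,[V(R\cup i)-V(R\cup k)]\\
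&=\sum_{S\ni i}\eta_{s+1}V(S)-\sum_{S\ni k}\eta_{s+1}V(S).
\end{aligned}
$$

The first equality is the familiar pairwise-difference formula, used for the Shapley value by Jia et al. (2019). The second holds because $p_{r+1}+p_{r+2}=\eta_{r+2}$ and the subsets containing both players cancel.

Apply this to the residual $V(S)=U(S)-b^*-\sum_{l\in S}\theta_l^*$. Both sums in the last line vanish, by the normal equations of (2) for $\theta_i$ and $\theta_k$. Since $\boldsymbol\phi(V)=\boldsymbol\phi(U)-\boldsymbol\theta^*$, we obtain $\theta^*_i-\theta^*_k=\phi_i-\phi_k$.

For uniqueness, note first that a linear least-squares problem always has a minimizer. By the identity just proved, any two minimizers differ by a vector of the form $(\beta,\alpha\mathbf 1)$. By strict convexity of the square, their fitted values agree on every subset of positive weight, so $\beta+\alpha s=0$ whenever $\eta_{s+1}>0$. Conversely, adding any such vector leaves the objective unchanged. These equations force $\alpha=\beta=0$ exactly when $\boldsymbol\eta$ has at least two positive entries. $\square$
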